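# One learned projection suffices to detect a non-Gaussian direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard Gaussian sample in $\mathbb R^d$ is tested against a sample whose law is $\nu$ along one unknown direction and Gaussian in the others. Two-component Gaussian mixtures are the basic example. For these mixtures, Laurent, Marteau and Maugis-Rabusseau proposed to learn a direction from one part of the sample and to test the projections of the other part. We ask how much such a scheme must lose. For every law $\nu$ and every dimension, it loses at most a constant factor in sample size, depending only on the prescribed errors. We also determine the optimal sample size, up to constants, by a unidimensional formula. The formula holds under a weak regularity condition whenever its value is at most $e^d$, with no assumption on moments or on the chi-squared divergence.

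## 1. Introduction

We observe i.i.d. vectors $X_1,\dots,X_n$ in $\mathbb R^d$, with $d\ge2$. Let $\gamma=\mathcal N(0,1)$ and let $\nu\ne\gamma$ be a probability measure on $\mathbb R$. For a unit vector $u$, denote by $P_{\nu,u}$ the law of $Yu+G$, where $Y\sim\nu$ and $G\sim\mathcal N_d(0,I_d-uu^\top)$ are independent. The testing problem is
$$H_0: X_i\sim\mathcal N_d(0,I_d)\qquad\text{against}\qquad H_1: X_i\sim P_{\nu,u}\ \text{ for some }u. \tag{1}$$
The choice $\nu=(1-\varepsilon)\gamma+\varepsilon\mathcal N(\|\mu\|,1)$ gives the contamination model $(1-\varepsilon)\mathcal N_d(0,I_d)+\varepsilon\mathcal N_d(\mu,I_d)$. For general $\nu$, (1) is the detection problem of non-Gaussian component analysis (Blanchard et al., 2006).

For bounded $\|\mu\|$, Laurent et al. (2015) showed that the contamination becomes detectable at $\varepsilon\|\mu\|\asymp d^{1/4}/\sqrt n$. Their second procedure projects one half of the sample on the empirical mean of the other half. Near the detection boundary and for large $d$, this direction is almost orthogonal to $\mu$. The procedure is nevertheless optimal up to a factor $\sqrt{\ln\ln n}$.

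Call *split test* any procedure that computes a unit vector $\hat v$ from $X_1,\dots,X_m$, and then decides from the numbers $\langle X_i,\hat v\rangle$, $m<i\le n$, alone. Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $n^*(\nu,d)$ be the smallest $n$ for which some level-$\alpha$ test has second kind error at most $\beta$ for all $u$. Define $n^{\rm sp}(\nu,d)$ in the same way with split tests. All tests may be randomized and may depend on $\nu$. Our question is: *are there alternatives in (1) that can be detected long before they can be seen on one learned projection?*

Data splitting for tests is classical (Cox, 1975), and split projection tests for a mean are studied by Liu et al. (2021). Splitting is known to be rate optimal for several particular classes of alternatives (Gerber et al., 2023; Kim and Ramdas, 2024). We know of no comparison that holds for each alternative in (1).

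Concerning $n^*$ itself, $O(d)$ observations suffice under mild assumptions on $\nu$; see the account in Diakonikolas et al. (2025). For centered $\nu$, Diakonikolas et al. (2026, Lemma 2) give a lower bound of order $d/\chi^2(\nu,\gamma)$, which is void when this divergence is infinite. Verzelen and Arias-Castro (2017) treat mixtures with fixed proportions. For fixed priors and $n$ proportional to $d$, related models have exact free energy formulas (Miolane, 2017; Barbier et al., 2019), and detection limits are known in part of the parameter space (El Alaoui and Jordan, 2018). For Gaussian shifts in an arbitrary set of directions, Abdalla et al. (2026) obtain matching bounds under regularity conditions. These results do not determine $n^*$ uniformly in $\nu$.

To state our result, let $\nu_\lambda$ be the law of $(\sqrt\lambda\,Y+\xi)/\sqrt{1+\lambda}$, where $\xi\sim\gamma$ is independent of $Y$. This is the law of a projection with signal-to-noise ratio $\lambda$. Set
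$$L(\lambda)=2+d\ln(1+\lambda^2),\qquad h(\lambda)=1-\int\Big(\frac{d\nu_\lambda}{d\gamma}\Big)^{1-1/L(\lambda)}d\gamma,\qquad \Lambda=\sup_{\lambda>0}h(\lambda).$$
We call $\nu$ *regular* if it is the sum of a discrete measure and a measure with Lebesgue density at most $\exp(e^d)$. All discrete laws and all location mixtures of $\gamma$ are regular.

**Theorem 1.** *There exist positive constants $c$ and $C$, depending only on $\alpha$ and $\beta$, such that for every $d\ge2$ and every $\nu\neq\gamma$,*
$$n^*(\nu,d)\le n^{\rm sp}(\nu,d)\le C\,n^*(\nu,d)\qquad\text{and}\qquad n^*(\nu,d)\le C/\Lambda .$$
*If $\nu$ is regular, then also $n^*(\nu,d)\ge c\min(1/\Lambda,\,e^d)$.*

The answer to our question is therefore negative. As for the formula, about $1/h(\lambda)$ observations suffice to test $\gamma$ against $\nu_\lambda$ at level $e^{-L(\lambda)}$. For small $\lambda$, the exponent $L(\lambda)\asymp1+d\lambda^2$ can be far below the cost $d\lambda$ of a search over directions. The same quadratic cost appears in the free energy formulas cited above, which suggested the definition of $L$.

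Section 2 contains the lower bounds. Section 3 describes the procedures and deduces Theorem 1. Examples are discussed in Section 4. The proofs are in Sections 5 and 6, and two unidimensional lemmas are in Appendices A and B.

We use the following notation. The letters $c,C$ denote positive constants depending at most on $\alpha,\beta$, unless stated otherwise. For $P=g\gamma$ and $L\ge2$, put
$$\mathsf H^2(P)=\int(\sqrt g-1)^2d\gamma,\qquad h_L(P)=1-\int g^{1-1/L}d\gamma .$$
We write $\Lambda(x)=\sup_{\lambda\le x}h(\lambda)$. To each $\lambda$ we attach
$$s=\sqrt{\lambda/(1+\lambda)},\qquad \sigma=1/\sqrt{1+\lambda},\qquad \tau(\lambda)=\lambda/(5+\lambda).$$
For $v\neq0$, let $\operatorname{snr}(v)=\langle u,v\rangle^2/(\|v\|^2-\langle u,v\rangle^2)$. Finally, $n_0$ is the value of $n^*$ for $\alpha=\beta=1/100$. Repeating a test on independent blocks shows that $cn_0\le n^*\le Cn_0$.

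## 2. Lower bounds

### 2.1 Lower bound on the correlation that can be learned

Suppose that detection is possible, but that projections of quality $\lambda$ carry little information. The first result shows that the sample must then reveal something about $u$.

**Theorem 2.** *There exists an absolute constant $\delta\in\,]0,1/2[$ with the following property. Assume that either*

*(i) $n_0\,\mathsf H^2(\nu_\lambda)\le\delta$, or*

*(ii) $\lambda\le1$ and $n_0\,\Lambda(\lambda)\le\delta$.*

*Then there is a unit vector $\hat v$, computed from $n_0$ observations, such that $\mathbb P(|\langle u,\hat v\rangle|>\tau(\lambda))\ge1/6$ when $u$ is uniform on the sphere.*

### 2.2 Lower bound on the sample size

For regular laws, the same argument extends to $\lambda=\infty$. Its conclusion is then impossible, which gives the following bound.

**Theorem 3.** *If $\nu$ is regular, then $n_0>\delta\min(1/\Lambda,e^d)$.*

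Both proofs use a truncated second moment, as in Ingster and Suslina (2003), Banks et al. (2018) and Perry et al. (2018). Such truncations are usually designed for one model at a time. Lemma 1 below gives one that works for every $\nu$.

## 3. Upper bounds

### 3.1 From a weak direction to a split test

It is enough to learn the direction with constant probability, and up to a constant factor in signal-to-noise ratio.

**Theorem 4.** *Let $\lambda>0$ and $c_0\in\,]0,1[$. Assume that some $\hat v$, computed from $m$ observations, satisfies $\mathbb P(\operatorname{snr}(\hat v)\ge c_0\lambda)\ge c_0$ when $u$ is uniform. Then*
$$n^{\rm sp}\le C(\alpha,\beta,c_0)\,\big(m+1/\mathsf H^2(\nu_\lambda)\big).$$

### 3.2 Three explicit directions

Let $X$ be the $m\times d$ matrix of the learning sample. We consider three directions:

- the empirical mean, as in Laurent et al. (2015);
- the vector $X^\top\hat a$, where $\hat a$ maximizes $\|X^\top a\|$ over $k$-sparse unit vectors of $\mathbb R^m$;
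- a unit vector $v$ maximizing $\big|\|Xv\|^2-m\big|$.

The second uses the sparse eigenvalue statistic of Berthet and Rigollet (2013), applied to the Gram matrix. One of the three succeeds at any small $\lambda$ where $h$ does not increase quickly.

**Theorem 5.** *There exist absolute constants $A>1$ and $x_0\in\,]0,1[$ such that, if $A\lambda\le x_0$ and $h(A\lambda)\le2\sqrt A\,h(\lambda)$, then $n^{\rm sp}\le C/h(\lambda)$.*

### 3.3 A scan procedure

When $\lambda$ is bounded away from zero, a search over a net of directions is affordable.

**Theorem 6.** *If $\lambda\ge x>0$, then $n^*\le C(\alpha,\beta,x)/h(\lambda)$.*

### 3.4 Combining the procedures

We now deduce Theorem 1. Its last assertion follows from Theorem 3. Next, Theorem 5 gives
$$x\le x_0\ \text{ and }\ \Lambda(x)\le\sqrt A\,\Lambda(x/A)\quad\Longrightarrow\quad n^{\rm sp}\le C/\Lambda(x). \tag{2}$$
Indeed, it applies to any $\lambda\le x/A$ with $h(\lambda)\ge\Lambda(x/A)/2$.

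If $\Lambda\le\sqrt A\,\Lambda(x_0/A)$, then (2) with $x=x_0$ yields $n^*\le C/\Lambda$. Otherwise $\Lambda$ is a supremum over $\lambda>x_0/A$, and Theorem 6 yields the same bound. In particular, $n_0\Lambda\le C_0$ for an absolute constant $C_0$.

It remains to show that $n^{\rm sp}\le Cn_0$. Fix an integer $J\ge1$ with $A^{J/2}\ge C_0/\delta$, and set $x_1=x_0A^{-J}$. There are three cases.

*First case: $n_0\Lambda(x_1)>\delta$.* Then $\Lambda(x_0)<A^{J/2}\Lambda(x_1)$. Hence (2) applies to some $x=x_0A^{-j}$ with $0\le j<J$, and $n^{\rm sp}\le C/\Lambda(x_1)\le Cn_0$.

*Second case: $n_0\Lambda(x_1)\le\delta\le n_0\mathsf H^2(\nu_{x_1})$.* Theorem 2(ii) gives $\operatorname{snr}(\hat v)\ge\tau(x_1)^2$ with probability at least $1/6$. Since $x_1$ is an absolute constant, Theorem 4 applies with $\lambda=x_1$.

*Third case: $n_0\mathsf H^2(\nu_{x_1})<\delta$.* Total variation is lower semicontinuous under weak convergence, so
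$$\liminf_{\lambda\to\infty}\sqrt{n_0\mathsf H^2(\nu_\lambda)}\ \ge\ \|\nu^{\otimes n_0}-\gamma^{\otimes n_0}\|_{TV}\ \ge\ 0.98 .$$
Thus some $\lambda\ge x_1$ satisfies $n_0\mathsf H^2(\nu_\lambda)<\delta\le n_0\mathsf H^2(\nu_{2\lambda})$. By Theorem 2(i), with probability at least $1/6$,
$$\operatorname{snr}(\hat v)\ge\frac{\lambda^2}{25+10\lambda}\ge c\lambda .$$
Theorem 4, applied at $2\lambda$, concludes the proof. $\square$

## 4. Discussion

For the contamination model with $\|\mu\|\le M$, both $\mathsf H^2(\nu_\lambda)$ and $\chi^2(\nu_\lambda,\gamma)$ are of order $s^2\varepsilon^2\|\mu\|^2$, with constants depending on $M$. Lemma 3(a) then gives $\Lambda\asymp\varepsilon^2\|\mu\|^2/\sqrt d$, attained at $\lambda\asymp d^{-1/2}$. This is the rate of Laurent et al. (2015).

For large shifts, a split test can do much better than this rate. Take $\varepsilon=1/d$ and $\|\mu\|^4=d\ln d$, with $d$ large. Lemma 3(b), with $s^2\|\mu\|^2=4\ln d$ and the set $[s\|\mu\|,\infty[$, gives $\Lambda\ge c/d$. A split test thus needs $O(d)$ observations, whereas $\sqrt d/(\varepsilon\|\mu\|)^2=d^2/\sqrt{\ln d}$.

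The formula also covers laws with infinite chi-squared divergence.

**Corollary 1.** *Let $\nu$ be symmetric with a bounded density, and assume that $\mathbb P(|Y|>y)\asymp y^{-\theta}$ as $y\to\infty$, with $0<\theta<4$. Then $n^*\asymp n^{\rm sp}\asymp(d\ln d)^{\theta/4}$ as $d\to\infty$.*

Theorem 1 depends on the alternative having a hidden direction. Against $\mathcal N_d(0,(1+\epsilon)I_d)$ with $\epsilon\le d^{-1/2}$, the optimal sample size is of order $1/(d\epsilon^2)$, while every split test needs order $1/\epsilon^2$.

Our results have three limitations. The tests use the knowledge of $\nu$, and the price of adaptation is not studied. Some of the directions require an exhaustive search or a posterior draw, so nothing is claimed about computing time. Finally, the lower bound $c/\Lambda$ is proved only for regular laws with $1/\Lambda\le e^d$. The comparison between $n^{\rm sp}$ and $n^*$ has no such restriction.

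## 5. Proof of Theorems 2 and 3

For $|t|<1$, the Mehler kernel is
$$K_t(y,z)=\frac1{\sqrt{1-t^2}}\exp\Big(\frac{t(y^2+z^2)}{2(1+t)}-\frac{t(y-z)^2}{2(1-t^2)}\Big). \tag{3}$$
As a function of $z$, it is the density of $\mathcal N(ty,1-t^2)$ with respect to $\gamma$. For a finite measure $\pi$, put $U_t\pi=\int K_t(y,\cdot)\,\pi(dy)$, and identify a function $g$ with the measure $g\gamma$. Recall that $U_tU_{t'}=U_{tt'}$, that $U_t$ is a contraction of $L^2(\gamma)$, and that $\iint K_t\,d\pi\,d\pi=\|U_{\sqrt t}\,\pi\|_2^2$ for $t\ge0$. All constants in this section are absolute.

### 5.1 A truncation for arbitrary laws

Fix $\lambda>0$. For $k\in\mathbb Z$, let $I_k=[k\sigma,(k+1)\sigma[$ and $p_k=\mathbb P(sY\in I_k)$. Call the cell $I_k$ *heavy* if $p_k>e^6\gamma(I_k)$. Let $B_\lambda$ be the set of $y$ such that $sy$ lies in a heavy cell. Put $w_\lambda(y)=\ln(p_k/\gamma(I_k))$ if $sy$ lies in the heavy cell $I_k$, and $w_\lambda=0$ outside $B_\lambda$.

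If $sy\in I_k$, then $\gamma(I_k)\ge\sigma e^{-s^2y^2-2}$. Hence, for $y\in B_\lambda$,
$$6\le w_\lambda(y)\le\ln(p_k/\sigma)+s^2y^2+2. \tag{4}$$
Since $p_k\le\nu(B_\lambda)$, it follows that for $\lambda\le1$ and $y\in B_\lambda$,
$$s^2y^2\ge3+\ln\frac1{\nu(B_\lambda)}\qquad\text{and}\qquad w_\lambda(y)\le2s^2y^2. \tag{5}$$

**Lemma 1.** *(a) For all $L\ge2$, $\mathbb E\min(1,w_\lambda(Y)/L)\le Ch_L(\nu_\lambda)$. In particular, $\nu(B_\lambda)\le C\mathsf H^2(\nu_\lambda)$.*

*(b) Let $\tilde\nu$ be either $e^{-w_\lambda}\nu$ or $\mathbf 1_{B_\lambda^c}\nu$, and let $\tau=\tau(\lambda)$. Then*
$$\|U_{\sqrt\tau}\,\tilde\nu\|_2^2-1\le\|U_{\sqrt\tau}\,\tilde\nu-1\|_2^2\le C\mathsf H^2(\nu_\lambda).$$

*Proof.* (a) Given $sY\in I_k$, the variable $sY+\sigma\xi$ stays in $I_k$ with probability at least $1/3$. So $\nu_\lambda(I_k)\ge p_k/3$, and Lemma 3(b) applies to the heavy cells. The second claim is the case $L=2$.

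(b) The first inequality holds because $\tilde\nu(\mathbb R)\le1$. Write $\eta=\mathsf H^2(\nu_\lambda)$, $g=U_s\nu$ and $\tilde g=U_s\tilde\nu$. Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2)$.

We first bound $\tilde g$ pointwise. The image of $\tilde\nu$ under $y\mapsto sy$ gives each cell a mass at most $e^6\gamma(I_k)$. For $x,x'$ in the same cell, $\varphi_\sigma(z-x)\le\sqrt{2e}\,\varphi_{\sqrt2\sigma}(z-x')$. Therefore
$$\tilde g(z)\varphi_1(z)\le C\,(\varphi_1*\varphi_{\sqrt2\sigma})(z)\le C\exp\Big(-\frac{z^2}{2+4\sigma^2}\Big). \tag{6}$$

Next, $\tilde g\le g$, and $\int(g-\tilde g)\,d\gamma\le C\eta$ by (a). Hence $\int(\sqrt{\tilde g}-1)^2d\gamma\le C\eta$. Write $\tilde g-1=g_1+g_2$ with $g_2=(\tilde g-1)\mathbf 1_{\tilde g>2}$. Then $\|g_1\|_2^2\le C\eta$ and $\int g_2\,d\gamma\le C\eta$.

Set $r=\tau/s^2=1/(1+4\sigma^2)$, so that $r\ge1/5$ and $r/(1+r)=1/(2+4\sigma^2)$. The function $q=g_2\varphi_1$ is nonnegative and obeys the bound (6). In (3) with $t=r$, the factor depending on $y-z$, including the prefactor, has Lebesgue integral $\sqrt{2\pi/r}$. Young's convolution inequality gives
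$$\|U_{\sqrt r}\,g_2\|_2^2\le C\int q(z)^2\exp\Big(\frac{z^2}{2+4\sigma^2}\Big)dz\le C\int q(z)\,dz\le C\eta .$$
Since $U_{\sqrt\tau}\,\tilde\nu-1=U_{\sqrt r}\,g_1+U_{\sqrt r}\,g_2$, the lemma follows. $\square$

### 5.2 A Bayesian argument

Let $n=n_0$, and let $T$ be the inner product of two independent uniform unit vectors. For $\Omega\subset\mathbb R^n$, define
$$\mathcal M(t)=\iint_{\Omega\times\Omega}\prod_{i=1}^nK_t(y_i,y_i')\ \nu^{\otimes n}(dy)\,\nu^{\otimes n}(dy').$$
By the semigroup and contraction properties, $\mathcal M(t)\le\mathcal M(t')$ whenever $|t|\le t'<1$.

**Lemma 2.** *Let $\bar t\in\,]0,1]$. Assume that $\nu^{\otimes n}(\Omega)\ge0.9$ and $\mathbb E[\mathcal M(|T|)\mathbf 1_{|T|\le\bar t}]\le2$. Then some unit vector $\hat v$, computed from $n$ observations, satisfies $\mathbb P(|\langle u,\hat v\rangle|>\bar t)\ge1/6$ for uniform $u$.*

*Proof.* Replace each $X_i$ by $\rho X_i+\sqrt{1-\rho^2}\,\xi_i$, with independent standard Gaussian vectors $\xi_i$. The null law $\mathbb P_0$ is unchanged. Let $\mathbb Q$ be the law of the new sample under $H_1$, with $u$ uniform. By the definition of $n_0$ and lower semicontinuity, we can fix $\rho<1$ such that $\|\mathbb Q-\mathbb P_0\|_{TV}\ge0.97$.

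Given $\omega=(u,Y_1,\dots,Y_n)$, the new sample has likelihood ratio $\ell_\omega=\prod_iK_\rho(Y_i,\langle X_i,u\rangle)$. Let $\ell=d\mathbb Q/d\mathbb P_0$. Draw $\omega'=(u',Y')$ from the posterior and set $\hat v=u'$. With respect to the product of the two priors and $\mathbb P_0$, the triple $(\omega,\omega',X)$ has density $\ell_\omega\ell_{\omega'}/\ell$.

Consider the event $\mathcal E=\{Y\in\Omega,\ Y'\in\Omega,\ |\langle u,u'\rangle|\le\bar t\}$. Since $\mathbb E_0[\ell_\omega\ell_{\omega'}]=\prod_iK_{\rho^2\langle u,u'\rangle}(Y_i,Y_i')$, we have
$$\mathbb E[\ell\,\mathbf 1_{\mathcal E}]=\mathbb E\big[\mathcal M(\rho^2T)\mathbf 1_{|T|\le\bar t}\big]\le2 .$$
Moreover $\mathbb Q(\ell\le4)\le4\,\mathbb E_0\min(\ell,1)\le0.12$. Hence $\mathbb P(\mathcal E)\le0.62$. Both $Y$ and $Y'$ have law $\nu^{\otimes n}$, so $\mathbb P(|\langle u,u'\rangle|>\bar t)\ge1-0.62-0.2>1/6$. $\square$

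### 5.3 Proof of Theorem 2

Under (i), take $\Omega=(B_\lambda^c)^n$. Lemma 1 gives $\nu^{\otimes n}(\Omega)\ge1-C\delta$ and $\mathcal M(\tau(\lambda))\le e^{C\delta}$. For small $\delta$, Lemma 2 applies.

Assume now (ii). For $j\ge0$, define $\lambda_j$ by $d\ln(1+\lambda_j^2)=2^j$. Stop at the first index with $\lambda_j\ge\lambda$, and replace this last value by $\lambda$. Write $L_j,s_j,\tau_j,w_j,B_j$ for the quantities attached to $\lambda_j$. Then $L_j\asymp2^j$, and Lemmas 1(a) and 3(a) give
$$n\,\mathbb E\min(1,w_j(Y)/L_j)\le C\delta,\qquad n\,\nu(B_j)+n\,\mathsf H^2(\nu_{\lambda_j})\le C\delta L_j. \tag{7}$$
For a small constant $\kappa\in\,]0,1[$, chosen before $\delta$, let
$$\Omega=\Big\{y\in\mathbb R^n:\ \sum_iw_j(y_i)\le\kappa L_j\ \text{ for all }j\Big\}.$$

**Control of the second moment.** By Lemma 1(b) and (7), for small $\delta$,
$$\mathcal M(\tau_j)\le e^{2\kappa L_j}\big\|U_{\sqrt{\tau_j}}(e^{-w_j}\nu)\big\|_2^{2n}\le e^{3\kappa L_j}.$$
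Given $t\in[0,\tau(\lambda)]$, take the first $j$ with $t\le\tau_j$. If $j\ge1$, then $\lambda_{j-1}<5t/(1-t)$, which implies $1+\lambda_{j-1}^2\le(1-t^2)^{-102}$. In all cases $L_j\le3-204\,d\ln(1-t^2)$, so
$$\mathcal M(t)\le e^{9\kappa}(1-t^2)^{-612\kappa d}.$$
The variable $1-T^2$ has law ${\rm Beta}(\frac{d-1}2,\frac12)$, and thus $\mathbb E(1-T^2)^{-d/8}\le C$ for all $d\ge2$. By Jensen's inequality, we can fix $\kappa$ such that $\mathbb E[\mathcal M(|T|)\mathbf 1_{|T|\le\tau(\lambda)}]\le2$.

**Control of the probability of $\Omega$.** The number of scales is unbounded, so Markov's inequality at each scale is not enough. Choose $R$ such that
$$\mathbb P(|Y|>R)\le\frac1{50n}\le\mathbb P(|Y|\ge R),$$
and let $b_j$ be the supremum of $\min(1,w_j/L_j)$ over $[-R,R]$. By (7), the sum
$$\sum_i\min(1,w_j(Y_i)/L_j)\,\mathbf 1_{|Y_i|\le R}$$
has mean at most $C\delta$ and variance at most $C\delta b_j$. For small $\delta$, Chebyshev's inequality gives
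$$\nu^{\otimes n}(\Omega^c)\le\frac1{50}+\frac{C\delta}{\kappa^2}\sum_jb_j. \tag{8}$$
It remains to prove that $\sum_jb_j\le C$.

Put $l_n=\ln(50n)$. We claim that, for small $\delta$, every scale $\lambda'\le\lambda$, with associated $s$, satisfies
$$s^2R^2\le\max(4l_n,\,L(\lambda')). \tag{9}$$
Indeed, the set $I=\{z:|z|\ge sR\}$ satisfies $\nu_{\lambda'}(I)\ge1/(100n)$ and $\gamma(I)\le e^{-s^2R^2/2}$. If (9) failed, we would have $\ln(\nu_{\lambda'}(I)/\gamma(I))\ge s^2R^2/5\ge L(\lambda')/5$. Lemma 3(b) would then give $nh(\lambda')\ge c$, a contradiction.

Let $r_j=s_j^2R^2/L_j$. For $j\ge1$ we have $s_j^2\asymp2^{j/2}/\sqrt d$, so $r_j\asymp2^{-j/2}R^2/\sqrt d$. By (5), $b_j\le2r_j$. Hence the indices with $r_j\le1$ contribute at most $C$ to $\sum_jb_j$.

If $r_j>1$, then (9) gives $L_j<s_j^2R^2\le4l_n$. If in addition $b_j>0$, then (5) and (7) give, for small $\delta$,
$$s_j^2R^2\ge\ln\frac n{C\delta\,l_n}\ge\frac{l_n}2 .$$
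Only a bounded number of indices satisfy $l_n/2\le s_j^2R^2\le4l_n$, and each has $b_j\le1$. Thus $\sum_jb_j\le C$, and Lemma 2 concludes the proof. $\square$

### 5.4 Proof of Theorem 3

Suppose that $n=n_0\le\delta\min(1/\Lambda,e^d)$. We use the previous construction with all indices $j\ge0$. The second moment bound then holds with $\bar t=1$. If $\nu^{\otimes n}(\Omega)\ge0.9$, Lemma 2 produces two unit vectors whose inner product exceeds $1$ in absolute value. So it suffices to bound the probability of $\Omega^c$.

The indices with $\lambda_j\le1$ are treated as above. Applying (9) at $\lambda'=1$ gives $R^2\le Cd$. For $\lambda_j>1$ and $|y|\le R$, (4) then yields
$$w_j(y)/L_j\le1/d+Cd\,2^{-j}. \tag{10}$$
These indices satisfy $2^j>d\ln2$. Hence $\sum_{j\le3d}b_j\le C$, and (8) controls all constraints with $j\le3d$.

For $j>3d$, we separate the atoms of $\nu$ from its continuous part $\nu_c$. If $y$ is an atom, then $\liminf_{\lambda\to\infty}w_\lambda(y)/L(\lambda)\ge1/(4d)$, because $\gamma(I_k)\le\sigma$. By Lemma 1(a) and Fatou's lemma, the atoms have total mass at most $Cd\Lambda$. By (10), each atom in $[-R,R]$ satisfies $\sup_{j>3d}w_j/L_j\le C/d$.

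For the continuous part, let $k(y)$ be the index of the cell containing $sy$. Each set $\{y:k(y)=k\}$ has length $\sigma/s\le\sqrt2\sigma$, so
$$\int\frac{p_{k(y)}}\sigma\,\nu_c(dy)\le\sqrt2\exp(e^d).$$
By (4) and Jensen's inequality, $\int_{|y|\le R}w_j\,d\nu_c\le Ce^d$. Altogether,
$$\mathbb E\sup_{j>3d}\sum_i\frac{w_j(Y_i)}{L_j}\mathbf 1_{|Y_i|\le R}\le Cn\Lambda+Cn\,e^d\,8^{-d}\le C\delta .$$
With Markov's inequality, this gives $\nu^{\otimes n}(\Omega)\ge0.9$ for small $\delta$. $\square$

## 6. Proof of Theorems 4, 5 and 6 and of Corollary 1

### 6.1 Proof of Theorem 4

Normalize $\hat v$, and replace it by $O^\top\hat v(OX_1,\dots,OX_m)$, where $O$ is a uniform orthogonal matrix. Call a run *successful* if $\operatorname{snr}(\hat v)\ge c_0\lambda$. For every $u$, this now has probability at least $c_0$. Moreover the law of $\hat v$ is invariant under $2uu^\top-I_d$. Hence its component orthogonal to $u$ is centered, conditionally on $\langle u,\hat v\rangle$.

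Let $k=\lceil8/(c_0\beta)\rceil$. Perform $N=N(\beta,c_0)$ independent runs, so that at least $k$ succeed with probability at least $1-\beta/4$. Add the first $k$ successful vectors, with signs chosen to make their correlations with $u$ positive.

Put $q=c_0\lambda/(1+c_0\lambda)$. The component of this sum along $u$ is at least $k\sqrt q$. Its orthogonal component has conditional mean square at most $k(1-q)$. By Markov's inequality, the sum has $\operatorname{snr}\ge2\lambda$ with probability at least $1-\beta/4$. Thus, with probability at least $1-\beta/2$, such a vector belongs to the list of the at most $3^N$ normalized signed subset sums. This list can be computed without knowing $u$.

Lemma 4 with $L=2$ gives a unidimensional level-$\alpha$ test $\Psi$, based on at most $C/\mathsf H^2(\nu_\lambda)$ observations. Its power is at least $1-\beta/12$ along every direction with $\operatorname{snr}\ge2\lambda$.

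Using a number of fresh blocks depending only on $N$ and $\beta$, estimate the power of $\Psi$ along each direction of the list. By Hoeffding's inequality, all estimates are within $\beta/12$ of their targets with probability at least $1-\beta/4$. Keep the direction with the largest estimate. Outside an event of probability $3\beta/4$, the power along this direction is at least $1-\beta/4$.

All observations used so far form the learning sample. Applying $\Psi$ to one last block, projected on the selected direction, gives a split test with level $\alpha$ and second kind error at most $\beta$. $\square$

### 6.2 Proof of Theorem 5

Write $h=h(\lambda)$, $L=L(\lambda)$ and $D=L/\lambda$, so that $D\ge d\lambda/2$. Let $B=B_{A\lambda}$ and $\varepsilon=\nu(B)$. Let $a_k$ be the integral over $B^c$, with respect to $\nu$, of the orthonormal Hermite polynomial of degree $k$.

**Reduction to two moments and a tail.** We have $L(A\lambda)\le A^2L$ and $\tau(A\lambda)\ge A\lambda/6$. Lemmas 1(b) and 3(a), together with the assumption on $h(A\lambda)$, give
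$$\sum_{k\ge1}a_k^2(A\lambda/6)^k\le C\mathsf H^2(\nu_{A\lambda})\le C\min(1,A^{5/2}Lh). \tag{11}$$
For $A\ge6$, it follows that $\sum_{k\ge3}a_k^2\lambda^k\le CA^{-1/2}Lh$. By (5),
$$A\lambda y^2\ge3+\ln(1/\varepsilon)\qquad\text{for all }y\in B. \tag{12}$$
Apply Lemma 3(c), noting that $\|U_s(\mathbf 1_{B^c}\nu)-1\|_2^2\le\varepsilon^2+\sum_{k\ge1}a_k^2\lambda^k$. If $A$ is a large absolute constant, the terms $k\ge3$ are absorbed in the left-hand side. Using (12), we obtain
$$h\le C\,\frac{a_1^2\lambda+a_2^2\lambda^2}L+CA\,\mathbb E\big[\min(1,Y^2/D)\mathbf 1_{Y\in B}\big]. \tag{13}$$
This fixes $A$.

Take $m=\lceil N/h\rceil$ observations, where the constant $N$ is chosen last. By Theorem 4 and Lemma 3(a), it suffices to find a direction with $\operatorname{snr}\ge c\lambda$ with probability at least $1/5$.

**The sparse direction.** Write $X=\mathbf Yu^\top+G$, where $\mathbf Y=(Y_1,\dots,Y_m)^\top$ and the rows of $G$ are standard Gaussian on $u^\perp$. For $a\in\mathbb R^m$,
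$$\|X^\top a\|^2=\langle\mathbf Y,a\rangle^2+\|G^\top a\|^2,\qquad\operatorname{snr}(X^\top a)=\frac{\langle\mathbf Y,a\rangle^2}{\|G^\top a\|^2}.$$
We use a standard bound (Vershynin, 2018, Theorem 4.6.1). A $p\times k$ standard Gaussian matrix $\Gamma$ satisfies, with probability at least $1-2e^{-x}$,
$$\|\Gamma^\top\Gamma-pI_k\|\le C\big(\sqrt{p(k+x)}+k+x\big). \tag{14}$$
Put $\ell_k=k\ln(em/k)$. A union bound over supports shows that, with probability at least $0.99$, all $k$-sparse unit vectors $a$ satisfy
$$\big|\|G^\top a\|^2-(d-1)\big|\le\Delta_k:=C_1\big(\sqrt{d\ell_k}+\ell_k\big).$$
On this event, suppose that some set $S$ satisfies
$$|S|\le k\qquad\text{and}\qquad W_S:=\sum_{i\in S}Y_i^2\ge\max(4\Delta_k,D). \tag{15}$$
Then $\langle\mathbf Y,\hat a\rangle^2\ge W_S-2\Delta_k\ge W_S/2$, and so
$$\operatorname{snr}(X^\top\hat a)\ge\frac{W_S/2}{d+W_S/4}\ge c\lambda .$$

From now on, $S=\{i:Y_i\in B\}$ and $W=W_S$. Let $N_1\ge1$ be a constant, fixed in the first case below.

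**First case: $\mathbb P(W\ge N_1D)\ge1/4$.** Then $m\varepsilon\ge1/4$. Take $k=\min(m,\lceil100m\varepsilon\rceil)$. By the Markov and Chebyshev inequalities, with probability at least $0.98$ we have $|S|\le k$ and $\max(1,|S|)\ge m\varepsilon/400$. If also $W\ge N_1D$, then (12) gives
$$\ell_k\le C_2|S|\ln(e/\varepsilon)\le C_2A\lambda W .$$
Since $d\lambda\le2W/N_1$ and $A\lambda\le x_0$,
$$\Delta_k\le C_1\big(\sqrt{2C_2A/N_1}+C_2x_0\big)W .$$
Fix $N_1$ large and $x_0$ small, independently of $N$, so that this is at most $W/4$. Then (15) holds, and the sparse direction succeeds with probability at least $0.22$.

**Second case: $\mathbb P(W<N_1D)>3/4$.** The sum $\sum_{i\in S}\min(1,Y_i^2/D)$ is at most $W/D$, and its variance is at most its mean. By Chebyshev's inequality, this mean is at most $\max(2N_1,6)$. Multiply (13) by $m$. For large $N$, we find that
$$a_1^2\lambda\ge cLh\qquad\text{or}\qquad a_2^2\lambda^2\ge cLh,$$
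where $c$ does not depend on $N$. Note also that $|a_2|\le C/\lambda$ by (11).

*Suppose that $a_1^2\lambda\ge cLh$.* Then $m|a_1|\ge\sqrt{cNmD}$. The sum $\sum_{i\notin S}Y_i$ has mean $ma_1$ and variance at most $m(1+\sqrt2|a_2|)\le CmD$. Moreover $|\sum_{i\in S}Y_i|\le\sqrt{mW}$. For large $N$, we thus have $(\sum_iY_i)^2\ge mD$ with probability at least $0.7$. The part of $m^{-1/2}\sum_iX_i$ orthogonal to $u$ has squared norm at most $100d$ with probability at least $0.99$. So the empirical mean succeeds.

*Suppose that $a_2^2\lambda^2\ge cLh$.* Then
$$ma_2^2\ge cNd\qquad\text{and}\qquad m|a_2|\ge c\,ma_2^2\lambda\ge cND .$$
By (11), $a_4^2\lambda^4\le CLh\le Ca_2^2\lambda^2$. Expanding $(y^2-1)^2$ in Hermite polynomials gives
$$\mathbb E[(Y^2-1)^2\mathbf 1_{Y\notin B}]\le C(1+|a_2|/\lambda).$$
Hence $\sum_{i\notin S}(Y_i^2-1)$ has mean $\sqrt2\,ma_2$ and variance at most $C(ma_2)^2/N$. By (12), $0\le\sum_{i\in S}(Y_i^2-1)\le W$. For large $N$, with probability at least $0.7$, the variable $V=\|\mathbf Y\|^2-m$ therefore satisfies
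$$|V|\ge m|a_2|\ge c\max\big(\sqrt{Nmd},\,ND\big).$$

If $m\le d$, this forces $V>0$, since $V\ge-m$. Then (15) holds with $k=m$ and the full index set, so the sparse direction succeeds.

If $m>d$, then (14) and Markov's inequality for $\|G^\top\mathbf Y\|^2$ give, with probability at least $0.98$,
$$\|X^\top X-mI_d-Vuu^\top\|\le C\sqrt{d(m+|V|)} .$$
For large $N$, the right-hand side is at most $|V|/4$. The third direction of Section 3.2 then has squared correlation at least $1/2$ with $u$, so it succeeds. $\square$

### 6.3 Proof of Theorem 6

Take a $(1+2\lambda)^{-1/2}$-net of the sphere, of cardinality at most $(3\sqrt{1+2\lambda})^d\le e^{C(x)L(\lambda)}$. For every $u$, it contains a vector with $\operatorname{snr}\ge2\lambda$. Along each vector of the net, apply Lemma 4 with $L=L(\lambda)$ and $b=2C(x)+\ln(11/\alpha)$. Reject if one of these tests rejects. The level is at most $\alpha$, and the second kind error is at most $2e^{b-nh(\lambda)}$. $\square$

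### 6.4 Proof of Corollary 1

Here the constants depend on $\nu$. The law $\nu$ is regular for large $d$, so it suffices to evaluate $\Lambda$. Lemma 3(b), with $\lambda=\sqrt{\ln d/d}$ and the set $\{z:z^2>10\ln d\}$, gives $\Lambda\ge c(d\ln d)^{-\theta/4}$.

For the converse, fix $p$ and $\epsilon>0$ with $\theta/4<p-2\epsilon<p<\min(1,\theta/2)$. If $\lambda>1/2$, Lemma 3(c) with $B=\mathbb R$ and the bound $\min(1,x)\le x^p$ give $h(\lambda)\le Cd^{-p}$.

If $\lambda\le1/2$, put $l=\ln(1/\lambda)$ and $B=\{y:\lambda y^2>\epsilon l\}$. By (3),
$$\Big\|\frac{K_s(y,\cdot)+K_s(-y,\cdot)}2-1\Big\|_2^2\le\frac{\cosh(2s^2y^2)}{\sqrt{1-s^4}}-1\le C\lambda^2(1+y^4)e^{2\lambda y^2}.$$
The symmetry of $\nu$, Minkowski's inequality and $\mathbb E|Y|^{2p}<\infty$ yield $\|U_s(\mathbf 1_{B^c}\nu)-1\|_2\le C\lambda^{p-2\epsilon}$. The first term in Lemma 3(c) is thus at most $Cd^{-(p-2\epsilon)}$.

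The second term is at most $C(\lambda/l)^{\theta/2}\,(l/(d\lambda^2))^{p'}$, for both $p'=\theta/4$ and $p'=p$. Use the first value when $\lambda\le d^{-1/4}$, and the second otherwise. In both cases the bound is $O((d\ln d)^{-\theta/4})$. $\square$

## Appendix A. Properties of the divergences $h_L$

Divergences of this type govern simple testing problems with unequal errors; see Pensia et al. (2024). We need only the following elementary bounds, in which all constants are absolute.

**Lemma 3.** *Let $L\ge2$ and let $P=g\gamma$ be a probability measure.*

*(a) $c\,\mathsf H^2(P)/L\le h_L(P)\le C\min\big(\mathsf H^2(P),\,\chi^2(P,\gamma)/L\big)$.*

*(b) If the sets $I_k$ are disjoint and $P(I_k)\ge4\gamma(I_k)>0$, then*
$$h_L(P)\ge c\sum_kP(I_k)\min\Big(1,\frac1L\ln\frac{P(I_k)}{\gamma(I_k)}\Big).$$

*(c) For every Borel set $B$,*
$$h_L(\nu_\lambda)\le\frac CL\big\|U_s(\mathbf 1_{B^c}\nu)-1\big\|_2^2+C\,\mathbb E\Big[\min\Big(1,\frac{2+\ln(1+\lambda)+s^2Y^2}L\Big)\mathbf 1_{Y\in B}\Big].$$

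*Proof.* With $a=1/L$, we have $h_L(P)=\int\psi(g)\,d\gamma$, where $\psi(x)=(1-a)x+a-x^{1-a}$ is convex and nonnegative. Since $\psi(1)=\psi'(1)=0$ and $\psi''(x)=a(1-a)x^{-1-a}$, we have $\psi(x)\asymp a(x-1)^2$ on $[0,4]$. For $x\ge2$, $\psi'(x)=(1-a)(1-x^{-a})\asymp\min(1,a\ln x)$. Therefore
$$\psi(x)\asymp\Phi(|x-1|),\qquad\text{where }\ \Phi(x)=\min(x^2,x)\min\big(1,a(1+\ln_+x)\big).$$
This gives (a). Jensen's inequality on each $I_k$ gives (b).

For (c), write the density of $\nu_\lambda$ as $g'+g''$, with $g''=U_s(\mathbf 1_B\nu)$. The function $\Phi$ is nondecreasing, and satisfies $\Phi(2x)\le C\Phi(x)$ and $\Phi(x)\le ax^2$. Hence
$$\psi(g'+g'')\le Ca(g'-1)^2+Cg''\min\big(1,a(1+\ln_+g'')\big).$$
Finally, $g''(z)\le\sqrt{1+\lambda}\,e^{z^2/2}$. Insert this bound in the logarithm, integrate, and apply Jensen's inequality conditionally on $Y$. $\square$

## Appendix B. A unidimensional test with unknown correlation

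The correlation $t$ between a learned direction and $u$ is unknown, and the optimal test depends on it. The next lemma removes this dependence. Its proof bounds a supremum over the nuisance parameter, in the spirit of Davies (1977), by the Gaussian rotation argument of Maurey and Pisier (Pisier, 1986).

**Lemma 4.** *Let $\lambda>0$, $L\ge2$ and $b>0$. There is a randomized test, based on i.i.d. real variables $Z_1,\dots,Z_n$, with the following properties. Under $\gamma$, it rejects with probability at most $11e^{-bL/2}$. Under the law of $tY+\sqrt{1-t^2}\,\xi$, for any $t\in[-1,1]$ with $t^2\ge2\lambda/(1+2\lambda)$, it accepts with probability at most $2\exp(b-nh_L(\nu_\lambda))$.*

*Proof.* Let $g=d\nu_\lambda/d\gamma$ and $\mathcal R=\{z:\prod_ig(z_i)>e^{bL}\}$. Markov's inequality, applied to this product and to its power $-1/L$, gives
$$\gamma^{\otimes n}(\mathcal R)\le e^{-bL},\qquad\nu_\lambda^{\otimes n}(\mathcal R^c)\le\exp(b-nh_L(\nu_\lambda)).$$
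Put $s'=\sqrt{2\lambda/(1+2\lambda)}$, $\rho=s/s'$ and $\vartheta_0=\arccos s'$. Then
$$\frac\rho{\sqrt{1-\rho^2}}=\sqrt{1+2\lambda},\qquad\vartheta_0\le\frac\pi{2\sqrt{1+2\lambda}}.$$
Let $\zeta$ be a standard Gaussian vector of $\mathbb R^n$, independent of $Z$, and define $F(z)=\mathbb P(\rho z+\sqrt{1-\rho^2}\,\zeta\in\mathcal R)$. This function is smooth, and the Cauchy–Schwarz inequality gives $\|\nabla F\|^2\le(1+2\lambda)F$.

The test rejects if $F(\pm Z\cos\vartheta+\zeta\sin\vartheta)\ge1/2$ for some sign and some $\vartheta\in[0,\vartheta_0]$.

Under the alternative, choose the sign and $\vartheta$ such that $\pm t\cos\vartheta=s'$. The corresponding value of $1-F$ has mean $\nu_\lambda^{\otimes n}(\mathcal R^c)$. Markov's inequality gives the second claim.

Under $\gamma$, the vector $Z_\vartheta=Z\cos\vartheta+\zeta\sin\vartheta$ and its derivative in $\vartheta$ are independent standard Gaussian vectors. Hence
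$$\mathbb E\sup_{\vartheta\le\vartheta_0}F(Z_\vartheta)\le\mathbb EF(Z)+\vartheta_0\big(\mathbb E\|\nabla F(Z)\|^2\big)^{1/2}\le\Big(1+\frac\pi2\Big)e^{-bL/2}.$$
Markov's inequality and a union bound over the two signs give the first claim. $\square$
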